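\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hn}{\hat{\nabla}}
\newcommand{\Prox}{\mathrm{Prox}_{\eta\psi}}
\newcommand{\I}{\mathcal{I}}

\title{Simpler Analysis of Gradient-Free Proximal Stochastic Methods\\
for Nonconvex Nonsmooth Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order proximal methods minimize a regularized loss when only the values of the loss
can be observed. Huang, Gu, Huo, Chen and Huang introduced two such methods with variance
reduction, ZO-ProxSVRG and ZO-ProxSAGA, and analyzed each with a coordinate and a Gaussian
gradient estimator. However, each of their four convergence theorems is proved through its
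own Lyapunov function with recursively defined weights. In this paper, we derive all four
from one short argument, which has no Lyapunov function, no recursion and no induction over
epochs. We write the distance from the iterate to a stored point as a sum of past steps.
Each step is independent of the event that it appears in this sum, so a single triangle
inequality handles both SVRG and SAGA. Moreover, the Gaussian theorems turn out not to need
this estimate at all. The proof covers the whole original parameter range and gives smaller
constants.
\end{abstract}

\section{Introduction}
Proximal gradient methods are the standard way to minimize a smooth loss plus a nonsmooth
regularizer. In machine learning the loss is usually an average over samples, which leads to
the problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^d} F(x):=f(x)+\psi(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x).
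\end{equation}
Here each $f_i$ is smooth and possibly nonconvex, and $\psi$ is proper, closed and convex.
In black-box problems the gradients of the $f_i$ must be estimated from function values.
Ghadimi, Lan and Zhang \cite{glz} obtained an $O(1/\sqrt T)$ rate in this setting, where $T$
counts iterations. Huang et al.\ \cite{huang} then brought in the variance reduction of SVRG
\cite{svrg} and SAGA \cite{saga}. Their main result, Theorems 1--4 of \cite{huang}, gives the
rate $O(d/T)$ with the coordinate estimator and $O(d/T+d\sigma^2)$ with the Gaussian
estimator, where $\sigma$ bounds the gradients.

However, the analysis in \cite{huang} is long. For each pair of method and estimator, it
compares the update with an exact proximal step, builds a Lyapunov function, solves a backward
recursion for its weights, and tunes a free parameter in that recursion. Later work removes
some of these steps, as Table~\ref{tab:1} shows. In this paper we remove all of them, for both
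methods at once.

\begin{table}[ht]
\centering\small
\caption{Analyses of proximal SVRG and SAGA for problem \eqref{eq:problem}.
(FO and ZO stand for first order and zeroth order.)}\label{tab:1}
\begin{tabular}{l|c|l|l}
\hline
\textbf{Reference}&\textbf{Oracle}&\textbf{Methods}&\textbf{Treatment of stored points}\\\hline
Reddi et al.\ \cite{reddi}&FO&SVRG and SAGA, separately&Lyapunov functions\\
Huang et al.\ \cite{huang}&ZO&SVRG and SAGA, separately&Lyapunov functions\\
Li and Li \cite{lili}&FO&SVRG&Young inequalities along an epoch\\
Driggs et al.\ \cite{driggs}&FO&SVRG and SAGA, batch size one&auxiliary recursive sequences\\
This paper&ZO&SVRG and SAGA, together&one triangle inequality\\\hline
\end{tabular}
\end{table}

\subsection{Main Contributions}
\begin{itemize}
\item We prove one convergence bound (Theorem~\ref{th:main}) from three elementary lemmas.
Substituting parameters gives Theorems 1--4 of \cite{huang}, including their explicit
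constants. No result of \cite{huang} or of later analyses is used.
\item We bound the staleness of the stored points of SVRG and SAGA by the same argument
(Lemma~\ref{lem:stale}). For SAGA it applies to the algorithm as stated, in which one
mini-batch both makes the step and refreshes the table.
\item We show that the two Gaussian theorems need only a second-moment bound and a descent
inequality. Their conditions on the mini-batch size can be dropped.
\end{itemize}

\section{Related Works}
The proofs in \cite{huang} adapt the Lyapunov analysis of Reddi et al.\ \cite{reddi}.
For SVRG, Li and Li \cite{lili} avoided the Lyapunov function by showing directly that the
objective decreases over an epoch. In the zeroth-order setting, Ji et al.\ \cite{ji} and
Kazemi and Wang \cite{kw} gave improved analyses of methods of SVRG and SPIDER type. These
works concern methods with epochs and do not treat SAGA. More recently, Zhang and Tang
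\cite{zivr} designed a different two-point method that has no $d\sigma^2$ error floor.

Several works treat SVRG and SAGA together. The common form used below goes back at least to
Hofmann et al.\ \cite{hofmann}. Li and Richt\'arik \cite{lr} cover SAGA and loopless SVRG
through a recursion for an auxiliary sequence. The closest work to ours is that of Driggs,
Liang and Sch\"onlieb \cite{driggs}, whose framework controls the gradient error by two
auxiliary sequences. Their inequality (7) already has the form of our Lemma~\ref{lem:stale}.
Zhu, Heath and Mitra \cite{zhu} view SAGA as a delayed gradient method, and obtain linear
rates from a high-probability delay bound and a Lyapunov function. The sum of the square roots
of the tail probabilities of a delay, which is what our proof produces, appears in the step
sizes of Hannah and Yin \cite{hy} for asynchronous methods. They derive it from a Lyapunov
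function, for i.i.d.\ delays that are independent of the sampling.

Our other two lemmas are assembled from known ideas. The estimator bounds are versions of those
in \cite{ns,liu}. The descent inequality measures stationarity by the subgradient that the
proximal step produces at the new iterate, as in Xu, Jin and Yang \cite{xjy} and Gao,
Rodomanov and Stich \cite{grs}. The polarization identity in its proof is used in \cite{xjy}
and, for $\psi=0$, in the analysis of PAGE \cite{page}. What we add is the direct proof of
Lemma~\ref{lem:stale} and the reduction of all four theorems to these three lemmas.

\section{Zeroth-Order Proximal Stochastic Methods Revisited}
In this section, we recall the estimators, algorithms and assumptions of \cite{huang}.
Let $\Prox(x)=\arg\min_y\{\psi(y)+\frac1{2\eta}\|y-x\|^2\}$, and fix a smoothing parameter
$\mu>0$.
\begin{itemize}
\item The coordinate estimator (\textbf{CooSGE}) is
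$\hn f_i(x)=\sum_{j=1}^d\frac{f_i(x+\mu e_j)-f_i(x-\mu e_j)}{2\mu}\,e_j$.
\item The Gaussian estimator (\textbf{GauSGE}) is
$\hn f_i(x)=\frac{f_i(x+\mu u)-f_i(x)}{\mu}\,u$, where $u\sim\mathcal N(0,I)$.
\end{itemize}
Write $\hn f=\frac1n\sum_i\hn f_i$. We number the iterates consecutively across epochs. Both
algorithms then draw independent uniform mini-batches $\I_t$ of size $b\le n$ and perform,
for $t=0,\dots,T-1$,
\begin{equation}\label{eq:alg}
\hat v_t=\frac1b\sum_{i\in\I_t}\big(\hn f_i(x_t)-\hn f_i(z_i^t)\big)
+\frac1n\sum_{i=1}^n\hn f_i(z_i^t),\qquad x_{t+1}=\Prox(x_t-\eta\hat v_t).
\end{equation}
The output is $x_R$, with $R$ uniform on $\{1,\dots,T\}$. The algorithms differ in their
stored points $z_i^t$.
\begin{itemize}
\item \textbf{ZO-ProxSVRG} runs $S$ epochs of length $m$, so $T=mS$ and
$z_i^t=x_{m\lfloor t/m\rfloor}$. It samples with or without replacement.
\item \textbf{ZO-ProxSAGA} samples with replacement and starts from $z_i^0=x_0$. It sets
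$z_i^{t+1}=x_t$ if $i\in\I_t$, and $z_i^{t+1}=z_i^t$ otherwise.
\end{itemize}
Put $\delta_n=0$ if sampling is without replacement and $b=n$, and $\delta_n=1$ otherwise.

For the GauSGE we make explicit two conventions on which the proofs in \cite{huang} also rely.
Each new estimate uses a fresh direction, independent of the past and of the mini-batches.
The stored estimate $\hn f_i(z_i^t)$ is the same vector in both sums of \eqref{eq:alg}.
For the analysis, the directions of step $t$ are drawn for all $i$ before $\I_t$, and the
unused ones are ignored.

\begin{assumption}\label{as:1}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[used only for the GauSGE]\label{as:2}
$\|\nabla f_i(x)\|\le\sigma$ for all $i$ and $x$.
\end{assumption}

These assumptions are in force from now on. Let $x_*$ minimize $F$ and put
$\Delta=F(x_0)-F(x_*)$, which we may assume finite. If $x_0$ is random, condition on it and
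replace $\Delta$ by its mean.

\section{New Common Bounds for ZO-ProxSVRG and ZO-ProxSAGA}
In this section, we state two bounds. The first depends on the estimator but not on the
algorithm, and the second depends on the algorithm but not on the estimator.

\begin{lemma}[gradient error]\label{lem:error}
For both algorithms and every $t$,
\[
\E\|\hat v_t-\nabla f(x_t)\|^2\le\frac{\ell^2}{bn}\sum_{i=1}^n\E\|x_t-z_i^t\|^2+B,
\]
where
\begin{align*}
&\text{CooSGE:}&\ell^2&=dL^2,&B&=\tfrac14dL^2\mu^2;\\
&\text{GauSGE:}&\ell^2&=0,&B&=\big(1+\tfrac{\delta_n}{b}\big)
\big(8(d+2)\sigma^2+2(d+2)^3L^2\mu^2\big).
\end{align*}
\end{lemma}

\begin{remark}
For the GauSGE we have $\ell=0$, so the positions of the stored points play no role.
An error of order $d\sigma^2$ is guaranteed without any reduction of variance.
\end{remark}

\begin{lemma}[staleness]\label{lem:stale}
Let $\tau=m-1$ for ZO-ProxSVRG and $\tau=3n/b$ for ZO-ProxSAGA. For every $i$,
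\[
\sum_{t=0}^{T-1}\E\|x_t-z_i^t\|^2\le\tau^2\sum_{t=1}^{T}\E\|x_t-x_{t-1}\|^2 .
\]
\end{lemma}

\begin{remark}
The SAGA proofs in \cite{huang} average over the event $i\in\I_t$ with $x_{t+1}$ held fixed,
although $x_{t+1}$ depends on $\I_t$. In \cite{reddi} the table is refreshed with a second,
independent mini-batch, which removes this dependence. Our proof uses only that a step is
independent of \emph{later} mini-batches.
\end{remark}

\section{Convergence Analysis}
In this section, we state the convergence results. As in \cite{huang}, stationarity is measured
by the gradient mapping
\[
g_\eta(x)=\tfrac1\eta\big(x-\Prox(x-\eta\nabla f(x))\big).
\]

\begin{lemma}[descent]\label{lem:descent}
Let $F(x)<\infty$, $v\in\mathbb R^d$, $x^+=\Prox(x-\eta v)$ and $G=(x-x^+)/\eta$. Then
\[
\frac{\|g_\eta(x^+)\|^2}{1+2\eta L}+\Big(1-\frac32\eta L\Big)\|G\|^2
\le\frac2\eta\big(F(x)-F(x^+)\big)+\|v-\nabla f(x)\|^2 .
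\]
\end{lemma}

\begin{theorem}\label{th:main}
Take either algorithm with either estimator, and let $\ell$, $B$ and $\tau$ be as in
Lemmas~\ref{lem:error} and~\ref{lem:stale}. If
\begin{equation}\label{eq:cond}
\frac32\eta L+\frac{\eta^2\ell^2\tau^2}{b}\le1,
\end{equation}
then
\begin{equation}\label{eq:main}
\E\|g_\eta(x_R)\|^2\le(1+2\eta L)\Big(\frac{2\Delta}{\eta T}+B\Big).
\end{equation}
\end{theorem}

The next two theorems are special cases. In both, $0<\rho<\frac12$ and
$\gamma=\frac\eta2-L\eta^2$. The bracket $[\,\cdot\,]$ may round up or down, and $O(\cdot)$
treats $L$ as a constant.

\subsection{Convergence with the CooSGE}
\begin{theorem}[contains Theorems 1 and 3 of \cite{huang}]\label{th:coo}
Use the CooSGE with $\eta=\rho/(dL)$. Suppose that $8\rho^2m^2/b+\rho\le1$ for ZO-ProxSVRG,
or that $32\rho^2n^2/b^3+\rho\le1$ for ZO-ProxSAGA. Then
\[
\E\|g_\eta(x_R)\|^2\le\frac{\Delta}{T\gamma}+\frac{dL^2\mu^2\eta}{8\gamma}.
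\]
Further, take $b=[n^{2/3}]$ and $\mu=O(1/\sqrt{dT})$. Take $m=[n^{1/3}]$ and $\rho=\frac14$
for ZO-ProxSVRG, and $\rho=\frac18$ for ZO-ProxSAGA. Then, for every $n$,
\[
\E\|g_\eta(x_R)\|^2\le\Big(\frac{2d}\rho+4\Big)\frac{L\Delta}{T}+O\Big(\frac1T\Big).
\]
\end{theorem}

\begin{remark}
In \cite{huang} the smoothing term is $d^2L^2\mu^2\eta/(4\gamma)$, which is $2d$ times ours,
and the remainder is $O(d/T)$. The leading constants there are $16d$ and $64d/3$.
Ours are $8d+4$ and $16d+4$, which are smaller for every $d\ge1$.
\end{remark}

\subsection{Convergence with the GauSGE}
\begin{theorem}[contains Theorems 2 and 4 of \cite{huang}]\label{th:gau}
Use the GauSGE with $\eta=\rho/L$. For both algorithms, and for all $b$ and $m$,
\[
\E\|g_\eta(x_R)\|^2\le\frac{\Delta}{T\gamma}
+\Big(1+\frac{\delta_n}b\Big)\big((4d+8)\sigma^2+(d+2)^3L^2\mu^2\big)\frac\eta\gamma .
\]
Further, if $\mu=O(1/(d\sqrt T))$, then
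\[
\E\|g_\eta(x_R)\|^2\le\Big(\frac2\rho+4\Big)\frac{L\Delta}T+O\Big(\frac dT\Big)+O(d\sigma^2).
\]
\end{theorem}

\begin{remark}
In \cite{huang} the second term is the larger quantity
\[
\Big(1+\frac{6\delta_n}b\Big)\big((4d+18)\sigma^2+(d+6)^3L^2\mu^2\big)\frac\eta\gamma .
\]
For $\rho=\frac16$ and $\rho=\frac1{12}$ the leading constants there are $18$ and $144/5$,
and ours are $16$ and $28$. Theorem 4 of \cite{huang} prints $\gamma=\frac1{2\eta}-L\eta^2$.
This is a misprint, since its proof and its constant $144/5$ use the $\gamma$ above.
The weights $c_t$ defined in the statements of \cite{huang} do not enter their conclusions.
\end{remark}

\emph{Complete proofs are given in the supplementary section below.}

\section{Conclusions}
In this paper, we gave one proof of the four convergence theorems for ZO-ProxSVRG and
ZO-ProxSAGA. The estimator enters only through the two numbers $\ell$ and $B$, and the rule for
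storing points enters only through the number $\tau$. Once these are known, the result follows
by summing a single descent inequality.

\appendix
\section{Supplementary Materials}
We use the following textbook facts.
\begin{itemize}
\item If $\nabla h$ is $L$-Lipschitz, then
$|h(y)-h(x)-\langle\nabla h(x),y-x\rangle|\le\frac L2\|y-x\|^2$.
\item The map $\Prox$ is nonexpansive, and $y=\Prox(y+\eta\xi)$ if and only if
$\xi\in\partial\psi(y)$.
\item For fixed vectors $D_1,\dots,D_n$, the mean over a mini-batch is unbiased and has variance
at most $\frac{\delta_n}{bn}\sum_i\|D_i\|^2$.
\item For $u\sim\mathcal N(0,I)$, we have $\E[\langle p,u\rangle^2\|u\|^2]=(d+2)\|p\|^2$ and
$\E\|u\|^6=d(d+2)(d+4)\le(d+2)^3$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:error}}
Condition on everything drawn before $\I_t$. Then $\hat v_t$ is a constant plus the mini-batch
mean of the vectors $D_i=\hn f_i(x_t)-\hn f_i(z_i^t)$, and its expectation is $\hn f(x_t)$.
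Splitting the error into variance and squared bias gives
\begin{equation}\label{eq:bv}
\E\|\hat v_t-\nabla f(x_t)\|^2\le\frac{\delta_n}{bn}\sum_{i=1}^n\E\|D_i\|^2
+\E\|\hn f(x_t)-\nabla f(x_t)\|^2 .
\end{equation}

\emph{CooSGE.} The $j$th coordinate of $\hn f_i(x)$ is the average of
$\partial_jf_i(x+re_j)$ over $r\in[-\mu,\mu]$. It is therefore $L$-Lipschitz in $x$ and lies
within $L\mu/2$ of $\partial_jf_i(x)$. Hence $\|D_i\|^2\le dL^2\|x_t-z_i^t\|^2$, and the last
term of \eqref{eq:bv} is at most $dL^2\mu^2/4$.

\emph{GauSGE.} Smoothness gives
$\|\hn f_i(x)\|\le|\langle\nabla f_i(x),u\rangle|\,\|u\|+\frac{L\mu}2\|u\|^3$. So, for fixed $x$,
\[
\E\|\hn f_i(x)\|^2\le M:=2(d+2)\sigma^2+\tfrac12(d+2)^3L^2\mu^2 .
\]
Given all the mini-batches, each estimate is made at a known iteration, with a direction
independent of its query point. Thus $\hn f_i(x_t)$, $\hn f_i(z_i^t)$ and the average
$\hn f(x_t)$ have second moments at most $M$. So does $\nabla f(x_t)$, because $\sigma^2\le M$.
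Each expectation on the right of \eqref{eq:bv} is then at most $4M$, and the total is at most
$4M(1+\delta_n/b)=B$. \qed

\subsection{Proof of Lemma~\ref{lem:stale}}
Put $y_k=x_k-x_{k-1}$ for $k\ge1$, and $y_k=0$ for $k\le0$. Since $z_i^t$ is one of
$x_0,\dots,x_t$,
\[
x_t-z_i^t=\sum_{j\ge0}\chi_{t,j}\,y_{t-j},
\]
where $\chi_{t,j}=1$ if $z_i^t$ has a smaller index than $x_{t-j}$, and $\chi_{t,j}=0$ otherwise.
\begin{itemize}
\item For SVRG, $\chi_{t,j}=0$ when $j\ge m-1$. Set $p_j=1$ for $j<m-1$, and $p_j=0$ otherwise.
\item For SAGA and $j<t$, we have $\chi_{t,j}=1$ exactly when $i$ is in none of the $j$
mini-batches $\I_{t-j},\dots,\I_{t-1}$. This event has probability
$(1-1/n)^{bj}\le p_j:=e^{-bj/n}$. It is independent of $y_{t-j}$, which is computed before
these mini-batches are drawn.
\end{itemize}
In both cases $\E\|\chi_{t,j}y_{t-j}\|^2\le p_j\,\E\|y_{t-j}\|^2$. The triangle inequality for
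the norm $(\sum_{t=0}^{T-1}\E\|\cdot\|^2)^{1/2}$ on random sequences now gives
\[
\Big(\sum_{t=0}^{T-1}\E\|x_t-z_i^t\|^2\Big)^{1/2}
\le\sum_{j\ge0}\sqrt{p_j}\;\Big(\sum_{k=1}^{T}\E\|y_k\|^2\Big)^{1/2}.
\]
The sum $\sum_j\sqrt{p_j}$ equals $m-1$ for SVRG. For SAGA it is at most
$1+\int_0^\infty e^{-bs/(2n)}\,ds=1+2n/b\le3n/b$. \qed

\subsection{Proof of Lemma~\ref{lem:descent}}
Let $a=\eta L$ and $\xi=G-v\in\partial\psi(x^+)$. Put $w=\nabla f(x)+\xi$, so that
$G-w=v-\nabla f(x)$. Adding the subgradient inequality for $\psi$ to the smoothness inequality
for $f$ yields
\[
\frac2\eta\big(F(x)-F(x^+)\big)\ge2\langle w,G\rangle-a\|G\|^2
=\|w\|^2+(1-a)\|G\|^2-\|v-\nabla f(x)\|^2 .
\]
Since $x^+=\Prox(x^++\eta\xi)$, nonexpansiveness and then Cauchy--Schwarz give
\[
\|g_\eta(x^+)\|^2\le\|\nabla f(x^+)+\xi\|^2\le\big(\|w\|+a\|G\|\big)^2
\le(1+2a)\Big(\|w\|^2+\frac a2\|G\|^2\Big).
\]
Divide the second display by $1+2a$ and combine it with the first. \qed

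\subsection{Proof of Theorem~\ref{th:main}}
Let $V=\eta^{-2}\sum_{t=1}^T\E\|x_t-x_{t-1}\|^2$. It is finite, because
Lemma~\ref{lem:error} and the Lipschitz continuity of $\nabla f$ and $\Prox$ make each
successive iterate square integrable. Sum Lemma~\ref{lem:descent} over the $T$ steps, use
$F(x_T)\ge F(x_*)$, and take expectations. By Lemmas~\ref{lem:error} and~\ref{lem:stale},
\[
\frac{T\,\E\|g_\eta(x_R)\|^2}{1+2\eta L}+\Big(1-\frac32\eta L\Big)V
\le\frac{2\Delta}\eta+\sum_{t=0}^{T-1}\E\|\hat v_t-\nabla f(x_t)\|^2
\le\frac{2\Delta}\eta+\frac{\eta^2\ell^2\tau^2}{b}V+TB .
\]
By \eqref{eq:cond}, the terms in $V$ can be dropped. \qed

\subsection{Proofs of Theorems~\ref{th:coo} and~\ref{th:gau}}
We have $\eta L<\frac12$, so $1+2\eta L\le(1-2\eta L)^{-1}=\eta/(2\gamma)$. Thus
\eqref{eq:main} is at most $\frac{\Delta}{T\gamma}+\frac{\eta B}{2\gamma}$, which is the first
bound of each theorem. It is also at most $(\frac2\eta+4L)\frac\Delta T+2B$, which gives the
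second bound. It remains to check \eqref{eq:cond}.

For the GauSGE, the left side of \eqref{eq:cond} is $\frac32\rho<1$.

For the CooSGE, it is at most $\frac32\rho+\rho^2\tau^2/b$. Either hypothesis on $b$ implies
$\rho^2\tau^2/b\le(1-\rho)/2$, so this is at most $\rho+\frac12<1$.

Rounding can violate those hypotheses for small $n$, so we check the particular parameters of
Theorem~\ref{th:coo} directly. For SVRG, $(m-1)^2\le\lfloor n^{2/3}\rfloor\le b$, which gives
the bound $\frac38+\frac1{16}<1$. For SAGA, $n^2<(b+1)^3$ implies $n^2\le4b^3$: if $b=1$ then
$n\le2$, and if $b\ge2$ then $(b+1)^3\le\frac{27}8b^3$. This gives the bound
$\frac3{16}+\frac{36}{64}<1$. \qed

\end{document}
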